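# Certifiable binarized neural networks: Convex relaxations, low-degree polynomials, and capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu and Huchette described the convex hull of a binarized neuron, and exhibited a network on which the resulting linear program (LP) is no better than interval arithmetic. We ask whether such weakness can be repaired by choosing another network for the same data, with no limit on size or depth. In general it cannot. We show that the relaxation of every network contains a low-degree polynomial image of the input cube, with bounds that do not depend on the network. As a result, if the LP certifies a labeled subset of $\{\pm1\}^n$ against $r$ bit flips, then the labels are the signs of a polynomial of degree at most $60n/r$, which is optimal up to the constant. We characterize the data sets that can be certified against a constant fraction of flips, and show that the memorization capacity in this regime is $\Theta(\log n)$, compared with $2^{\Omega(n)}$ when no certificate is required. Finally, we give data on which a polynomial-size network withstands $\Omega(n)$ flips, although no network of any size can be certified against more than a constant number.

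**Keywords:** Binarized neural networks · Verification · Linear programming.

## 1 Introduction

Binarized neural networks [7] use the sign function as their activation, so their verification is naturally an integer program. Lyu and Huchette [10] and Han and Gómez [6] found the convex hull of a single neuron, the former for binary activation ternary weight networks (BATWNs). Imposing this hull on every neuron gives an LP relaxation of the whole network. Kim and Luedtke [9] study these formulations under $\ell_1$ perturbations, which for binary inputs are bit flips. Lyu and Huchette argue from an example and from computations that the relaxation is intrinsically weak. Their evidence concerns particular networks, however, and many networks compute the same classifier. We therefore ask: *which data sets does the LP certify, if the network may be designed for that purpose?*

The closest results concern real-valued networks. Salman et al. [14] measure the gap left by single-neuron relaxations on trained ReLU networks. Mirman et al. [13] and Baader et al. [3] give functions on which no ReLU network is analyzed exactly by interval arithmetic or by the triangle relaxation, respectively. Those obstructions disappear if an arbitrarily small error is tolerated, because interval-certified networks are universal approximators on boxes [2]. Mao et al. [11] show that multi-neuron relaxations fail on some networks, but become exact after a suitable re-encoding. Zhang et al. [17] prove a size-independent bound on the certified radius for a different certificate, the Lipschitz constant of a norm-constrained network. We know of no earlier size-independent bound on the radius certified by a hull-based LP, and of no description of the data it can certify.

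### 1.1 Contribution

Write $\varepsilon=r/n$ for the fraction of bits that may be flipped.

- **A polynomial map into every relaxation.** Feasible points of the LP can be chosen as a polynomial function of the input, with degree $O(1/\varepsilon)$ and total coefficient weight $(1/\varepsilon)^{O(1/\varepsilon)}$ (Theorem 1). Neither bound depends on $n$ or on the network.
- **A characterization of certifiable data.** A family of data sets can be certified at radius $\Omega(n)$ if and only if bounded-degree polynomials classify it with a robustness radius $\Omega(n)$ that follows from the triangle inequality (Theorem 2).
- **Logarithmic capacity.** For fixed small $\varepsilon$, the largest set on which every labeling can be certified has $\Theta(\log n)$ points. On much larger sets with random labels, the best certified accuracy tends to $1/2$ (Theorem 3).
- **A gap of order $n$ that no network repairs.** There are data with robust radius $\Omega(n)$, attained in polynomial size, and certifiable radius $O(1)$. Fixing stable neurons before solving the LP raises this to at most $O(\sqrt{n\log n})$ for networks of polynomial width (Theorem 4).

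The results concern the relaxation of [10] over the full input cube, with the perturbation budget as a side constraint. Apart from the fixing in Section 4, they do not cover further uses of integrality (branching, multi-neuron cuts, rounding the LP bound) or hulls recomputed for each perturbation region. Constants are not optimized.

## 2 Polynomial maps into the relaxation of a BATWN

A BATWN has inputs $x\in\{\pm1\}^n$, layers of sign neurons with weights in $\{-1,0,1\}$ and real biases, and an affine output layer. We consider two classes, and call the difference of the two outputs the *score* $\ell$.

Encode the value of each input or neuron $g$ by $z_g\in\{0,1\}$, and write $x(z)=(2z_i-1)_{i\in[n]}$ for the input part of $z$. A *literal* is $z_g$ or $1-z_g$. A nonconstant neuron has output $y=1$ exactly when at least $k$ of certain literals $\xi_1,\dots,\xi_m$ equal $1$, where $1\le k\le m$. In these coordinates, the convex hull of its graph [10, Proposition 1] (see also [6, 9]) consists of the $(\xi,y)\in[0,1]^{m+1}$ with

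$$\sum_{i\in I}\xi_i\ge (k-m+|I|)\,y\qquad\forall I\subseteq[m],\tag{1a}$$

$$\sum_{i\in I}(1-\xi_i)\ge(|I|-k+1)(1-y)\qquad\forall I\subseteq[m].\tag{1b}$$

Let $Q$ be the polytope of all $z$ with entries in $[0,1]$ that satisfy (1) at every nonconstant neuron and give each constant neuron its value. Substituting a constant for a literal in (1) gives the hull of the restricted neuron. In this section we may therefore assume that there are no constant neurons.

An inequality in (1) is redundant unless the coefficient on its right side is positive. In that case, divide by this coefficient and write the inequality as $s\ge0$. We call these affine functions $s$, together with $y$ and $1-y$, the *slacks* of the neuron. Each is $\pm y$ plus an affine function of $\xi$. The slacks of an input are $z_i$ and $1-z_i$. Thus $Q$ is the set on which all slacks are nonnegative.

For a multilinear polynomial $p=\sum_S p_S\prod_{i\in S}x_i$, let $\operatorname{wt}(p)=\sum_S|p_S|$. Given $0<\varepsilon\le1/2$, put

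$$\rho=1-\varepsilon,\qquad \sigma=1-\varepsilon/2,\qquad D=60/\varepsilon,\qquad W=(11/\varepsilon)^{300/\varepsilon}.$$

**Theorem 1.** *For every BATWN and every $0<\varepsilon\le1/2$ there is a multilinear map $P:[-1,1]^n\to Q$ of degree at most $D$ such that $x(P(v))=\rho v$ and, for every affine function $\varphi$,*

$$\operatorname{wt}(\varphi\circ P)\le W\max_Q|\varphi|.$$

The proof occupies the rest of this section. We find the graph of a bounded holomorphic function inside the hull of each neuron. Such functions can be composed to any depth without loss, and we truncate the Taylor series only once, at the end. Slacks can be arbitrarily small in a large network, so every error has to be bounded relative to the slack it affects.

### 2.1 A single neuron

Let $\mathbb D$ be the open unit disc, $\mathbb H$ the open right half-plane, and $\Delta=\{\xi\in\mathbb C:|\xi-\frac12|<\frac12\}\subset\mathbb H$. The map $\xi\mapsto\xi/(1-\xi)$ is a bijection from $\Delta$ to $\mathbb H$.

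For a power series $\psi=\sum_\nu\psi_\nu u^\nu$, let $\|\psi\|_t=\sum_\nu|\psi_\nu|t^{|\nu|}$. This norm is submultiplicative, and $\|1/(1+\psi)\|_t\le1/(1-\|\psi\|_t)$ when $\|\psi\|_t<1$.

Let $e_k$ be the elementary symmetric polynomial of degree $k$, and let $R_k=e_k/e_{k-1}$. To the neuron in (1) we associate the function

$$F(\xi)=\frac{R_k(c)}{1+R_k(c)},\qquad\text{where } c_i=\frac{\xi_i}{1-\xi_i}.$$

The ratios $R_k$ and the recursion (2) below go back to Marcus and Lopes [12]; see also [1]. Their half-plane property is classical [4]. For OR and AND they are parallel and series conductances, which Jeffery and Kimmel [8] use to evaluate formulas.

**Lemma 1.** *Let $1\le k\le m$.*

*(a) $R_k$ maps $\mathbb H^m$ holomorphically into $\mathbb H$. On $(0,\infty)^m$ it is positive, nondecreasing, and homogeneous of degree one.*

*(b) Let $c_i=c_i^0(1+\delta_i)$, where $c_i^0>0$ and the $\delta_i$ are power series with $\|\delta_i\|_t\le1/11$. Then $\|R_k(c)/R_k(c^0)-1\|_t\le2/11$.*

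*Proof.* Both claims are clear for $R_1=\sum_ic_i$. Let $c_{-i}$ denote $c$ without its $i$th entry. For $k\ge2$, divide the identity $ke_k(c)=\sum_ic_ie_{k-1}(c_{-i})$ by $e_{k-1}(c)=e_{k-1}(c_{-i})+c_ie_{k-2}(c_{-i})$ to get

$$R_k(c)=\frac1k\sum_{i=1}^m\Big(\frac1{c_i}+\frac1{R_{k-1}(c_{-i})}\Big)^{-1}.\tag{2}$$

Since $\mathbb H$ is closed under sums and reciprocals, (a) follows by induction.

For (b), fix $i$. Put $\gamma=R_{k-1}(c_{-i})/R_{k-1}(c^0_{-i})-1$ and $a=c_i^0/(c_i^0+R_{k-1}(c^0_{-i}))\in(0,1)$. The $i$th summand of (2), divided by its value at $c^0$, equals

$$1+(1-a)\delta_i+a\gamma-\frac{a(1-a)(\delta_i-\gamma)^2}{1+a\delta_i+(1-a)\gamma}.$$

By induction $\|\gamma\|_t\le2/11$, so this differs from $1$ in norm by at most

$$\frac{1-a}{11}+\frac{2a}{11}+a(1-a)\cdot\frac9{121}\cdot\frac{11}9=\frac{1+2a-a^2}{11}\le\frac2{11}.$$

Finally, $R_k(c)/R_k(c^0)$ is a convex combination of these $m$ ratios. □

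In particular, $F$ maps $\Delta^m$ into $\Delta$. For a slack $s$ of the neuron, write $\tilde s(\xi)=s(\xi,F(\xi))$.

**Lemma 2.** *Let $s$ be a slack of the neuron.*

*(a) $\tilde s$ is a nonnegative linear combination of products of at most four functions, each of which maps $\Delta^m$ holomorphically into $\mathbb H$ and is real on $(0,1)^m$. In particular, $\tilde s\ge0$ on $(0,1)^m$.*

*(b) Fix $\xi^0\in(0,1)^m$, let $y^0=F(\xi^0)$, and substitute $\xi_i=\xi_i^0+\xi_i^0(1-\xi_i^0)u_i$. As a power series in $u$, we have $\|\tilde s\|_{1/12}\le3\tilde s(\xi^0)$. The linear coefficients of $F$ are nonnegative and sum to $y^0(1-y^0)$.*

*Proof.* Write $y=F(\xi)$. Since $R_{m-k+1}(1/c_1,\dots,1/c_m)=1/R_k(c)$, the substitution $(\xi,y,k)\mapsto(1-\xi,1-y,m-k+1)$ preserves the definition of $F$. It also exchanges (1a) and (1b). So we need only treat $y$, $1-y$ and (1a). Define

$$A_i=y\,\frac{R_k(c_{-i})}{c_i+R_k(c_{-i})},\qquad B_i=(1-y)\,\frac{c_i}{c_i+R_{k-1}(c_{-i})},$$

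with $A_i=0$ if $k=m$ and $B_i=0$ if $k=1$. We claim that

$$\sum_{i\in I}\xi_i-(k-m+|I|)y=\sum_{i\in I}\xi_i(A_i+B_i)+\sum_{i\notin I}A_i.\tag{3}$$

It suffices to check this for real $\xi$. Let

$$E=e_k(c)+e_{k-1}(c)=e_k(c_{-i})+(1+c_i)e_{k-1}(c_{-i})+c_ie_{k-2}(c_{-i}).$$

Then $y=e_k(c)/E$, $A_i=e_k(c_{-i})/E$ and $B_i=c_ie_{k-2}(c_{-i})/E$. The numbers $T_i=c_ie_{k-1}(c_{-i})/E$ satisfy

$$\sum_iT_i=ky,\qquad y-T_i=A_i,\qquad \xi_i-T_i=\xi_i(A_i+B_i).$$

The left side of (3) is $\sum_{i\in I}(\xi_i-T_i)+\sum_{i\notin I}(y-T_i)$, which proves the claim. Part (a) follows, with factors among $\xi_i$, $y$, $1-y$, $c_i$, $R_j(c_{-i})$ and $1/(c_i+R_j(c_{-i}))$.

For (b), use the norm $\|\cdot\|_{1/12}$. The series $c_i/c_i^0-1=u_i/(1-\xi_i^0u_i)$ has norm at most $1/11$. By Lemma 1(b), every positive combination of $1$, $c_i$ and the ratios $R_j$ has relative deviation at most $2/11$ from its value at $u=0$. A quotient of two such combinations therefore has norm at most $\frac{13}{11}\cdot\frac{11}9=\frac{13}9$ times its value at $u=0$. This applies to $y$, to $1-y$, and to the fractions in $A_i$ and $B_i$. Also $\|\xi_i\|_{1/12}\le\frac{13}{12}\xi_i^0$. Since $\frac{13}{12}(\frac{13}9)^2<3$, identity (3) gives the bound on $\tilde s$.

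The coefficient of $u_i$ in $F$ is $c_i\,\partial_iR_k/(1+R_k)^2\ge0$, evaluated at $c^0$. By homogeneity these coefficients sum to $R_k/(1+R_k)^2=y^0(1-y^0)$. □

### 2.2 The entire network

Composing the functions $F$ would suffice for the degree bound. To control the weight as well, we damp each neuron slightly. Lemma 2(b) shows that the nonlinear part of $F$ is bounded in terms of its smallest slack, so there is always room for the damping that is needed.

**Proposition 1.** *Let $\tau=(\varepsilon/11)^5$. There is a holomorphic map $\Phi=(\Phi_g)_g$ on $\mathbb D^n$, with real Taylor coefficients and $\Phi_i(x)=(1+x_i)/2$ at the inputs, such that every slack $s$ satisfies*

$$\|s\circ\Phi\|_\tau\le4s(\Phi(0)).\tag{4}$$

*If $s$ is a slack of a neuron, $v\in\{\pm1\}^n$ and $|\zeta|=\sigma$, then also*

$$|s(\Phi(\zeta v))|\le4\big(5|\zeta-\rho|/\varepsilon\big)^8\,s(\Phi(\rho v)).\tag{5}$$

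*Proof.* Put $\lambda=\varepsilon^5/128$ and $t=\lambda/432$, so that $\tau\le t/2$. We define $\Phi_g:\mathbb D^n\to\Delta$ layer by layer.

Suppose that the literals $\xi(x)$ of neuron $g$ have been defined. Let $\xi^0=\xi(0)$ and $y^0=F(\xi^0)$, and let $d\ge0$ be the smallest value of a slack of $g$ at $(\xi^0,y^0)$. Put

$$\omega=\frac d{y^0(1-y^0)},\qquad U(x)=\frac{F(\xi(x))-y^0}{y^0(1-y^0)},\qquad \Phi_g(x)=(1-\lambda\omega)F(\xi(x))+\lambda\omega y^0.$$

Since $d\le\min(y^0,1-y^0)$, we have $\omega\le2$. Hence $\Phi_g$ takes values in the convex set $\Delta$, and $\Phi_g(0)=y^0$. Every slack $s$ of $g$ satisfies

$$s(\Phi(x))=\tilde s(\xi(x))\pm\lambda d\,U(x),\qquad d\le\tilde s(\xi^0)=s(\Phi(0)).\tag{6}$$

*Proof of (4).* We show by induction that

$$\|\Phi_g-\Phi_g(0)\|_\tau\le t\,\Phi_g(0)(1-\Phi_g(0)).\tag{7}$$

At an input, both (4) and (7) follow from $\tau\le t/2$. At a neuron, the induction hypothesis says that $\xi_i(x)=\xi_i^0+\xi_i^0(1-\xi_i^0)u_i(x)$ with $\|u_i\|_\tau\le t$.

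Expand $F$ in $u$. By Lemma 2(b), its linear part contributes at most $t\,y^0(1-y^0)$ to the norm. Its terms of degree at least two agree, up to sign, with those of $\tilde s$ for any slack $s$. Choosing the slack of value $d$, we see that they contribute at most $3d(12t)^2=\lambda td$. Thus $\|U\|_\tau\le(1+\lambda\omega)t$, and (7) follows from $(1-\lambda\omega)(1+\lambda\omega)\le1$.

For an arbitrary slack $s$ of $g$, Lemma 2(b) and (6) now give $\|s\circ\Phi\|_\tau\le3s(\Phi(0))+2\lambda td\le4s(\Phi(0))$.

*Proof of (5).* Let $\psi:\mathbb D\to\mathbb H$ be holomorphic with $\psi(\rho)>0$. The Schwarz–Pick lemma, applied to $(\psi-\psi(\rho))/(\psi+\psi(\rho))$, gives

$$|\psi(\zeta)|\le\frac{1+\beta}{1-\beta}\,\psi(\rho),\qquad\text{where }\beta=\frac{|\zeta-\rho|}{|1-\rho\zeta|}.$$

At $\zeta=0$ the factor is at most $2/\varepsilon$. If $|\zeta|=\sigma$, then $|\zeta-\rho|\ge\varepsilon/2$, and the factor is at most

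$$\frac4{1-\beta^2}=4+\frac{4|\zeta-\rho|^2}{(1-\rho^2)(1-\sigma^2)}\le4+\frac{8|\zeta-\rho|^2}{\varepsilon^2}\le\kappa:=\Big(\frac{5|\zeta-\rho|}\varepsilon\Big)^2.$$

Apply this to each factor in Lemma 2(a), composed with $\zeta\mapsto\xi(\zeta v)$. With $S=\tilde s(\xi(\rho v))$, we obtain

$$\tilde s(\xi^0)\le(2/\varepsilon)^4S,\qquad|\tilde s(\xi(\zeta v))|\le\kappa^4S\quad\text{for }|\zeta|=\sigma.$$

Next, $X(\zeta)=2F(\xi(\zeta v))-1$ maps $\mathbb D$ into itself, and $X(0)=a:=2y^0-1$. By the Schwarz lemma, $X=(a+w)/(1+aw)$ with $|w(\zeta)|\le|\zeta|$. Hence $U(\zeta v)=2w/(1+aw)$ has modulus at most $4/\varepsilon$ for $|\zeta|\le\sigma$. On this disc the last term in (6) is therefore at most $\lambda(2/\varepsilon)^4(4/\varepsilon)S=S/2$ in modulus. We conclude that $s(\Phi(\rho v))\ge S/2$, and that $|s(\Phi(\zeta v))|\le2\kappa^4S$ for $|\zeta|=\sigma$. □

### 2.3 Truncation

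We average Taylor polynomials, in the manner of de la Vallée Poussin, with a kernel that cancels the growth in (5).

**Lemma 3.** *There are numbers $\mu_j\in[0,1]$, with $\mu_0=\mu_1=1$ and $\mu_j=0$ for $j>58/\varepsilon$, that have the following property. If $\psi=\sum_j\psi_j\zeta^j$ is holomorphic on $\mathbb D$ and $|\psi(\zeta)|\le K(5|\zeta-\rho|/\varepsilon)^8$ for $|\zeta|=\sigma$, then*

$$\Big|\psi(\rho)-\sum_j\mu_j\psi_j\rho^j\Big|\le K/4.$$

*Proof.* Let $M=\lceil3/\varepsilon\rceil$, and define

$$h(w)=\Big(\frac1M\sum_{j=M}^{2M-1}w^j\Big)^9=\sum_ih_iw^i,\qquad\mu_j=\sum_{i>j}h_i.$$

The $h_i$ are nonnegative and sum to one. We have $\mu_j=1$ for $j<9M$, and $\mu_j=0$ for $j>18M-10$, where $18M-10\le58/\varepsilon$. Expanding $1/(\zeta-\rho)$ in powers of $\rho/\zeta$ shows that

$$\sum_j(1-\mu_j)\psi_j\rho^j=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\sigma}\frac{\psi(\zeta)\,h(\rho/\zeta)}{\zeta-\rho}\,d\zeta.$$

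On the contour, $|\rho/\zeta|^M\le\sigma^M\le e^{-3/2}<1/4$. Summing the geometric series gives $|h(\rho/\zeta)|\le(\varepsilon/(6|\zeta-\rho|))^9$. The right side is therefore at most

$$K\Big(\frac56\Big)^8\frac\varepsilon6\cdot\frac1{2\pi}\oint\frac{|d\zeta|}{|\zeta-\rho|^2}=K\Big(\frac56\Big)^8\frac\varepsilon6\cdot\frac\sigma{\sigma^2-\rho^2}\le\frac K3\Big(\frac56\Big)^8\le\frac K4$$

in modulus. □

*Proof of Theorem 1.* Let $\Phi^{(j)}$ be the homogeneous part of $\Phi$ of degree $j$. Let $P$ be obtained from $\sum_j\mu_j\rho^j\Phi^{(j)}(v)$ by reducing modulo $v_i^2=1$. Then $\deg P\le58/\varepsilon$ and $x(P(v))=\rho v$.

Take $v\in\{\pm1\}^n$ and a slack $s$ of a neuron, and put $\psi(\zeta)=s(\Phi(\zeta v))$. Since $\mu_0=1$, we have $s(P(v))=\sum_j\mu_j\psi_j\rho^j$. By (5), Lemma 3 applies with $K=4\psi(\rho)$, and it gives $s(P(v))\ge0$. So $P$ maps the vertices of the cube into $Q$. By multilinearity and convexity, it maps the whole cube into $Q$.

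Now suppose that $|\varphi|\le1$ on $Q$. By Farkas' lemma, each of $1\pm\varphi$ is a nonnegative combination of the slacks and the constant $1$. Hence (4) gives $\|1\pm\varphi\circ\Phi\|_\tau\le4(1\pm\varphi(\Phi(0)))$, and so $\|\varphi\circ\Phi\|_\tau\le4$. Therefore $\operatorname{wt}(\varphi\circ P)\le4\tau^{-58/\varepsilon}\le W$. □

## 3 Analysis of certification

A *data set* is a pair $(V,f)$ with $V\subseteq\{\pm1\}^n$ and $f:V\to\{\pm1\}$. From now on $r$ is an integer with $1\le r\le n/2$, and $\varepsilon=r/n$.

**Definition 1.** A network is *robust* at $v\in V$ at radius $r$ if its score has sign $f(v)$ on every input within $r$ flips of $v$. It *certifies* $v$ at radius $r$ if

$$\min\{f(v)\,\ell(z):z\in Q,\ \|x(z)-v\|_1\le2r\}>0.\tag{8}$$

It certifies $(V,f)$ if it certifies every $v\in V$.

The input region in (8) is exactly the convex hull of the Hamming ball. An input with values in $\{0,\dots,q\}$ can be written as a sum of $q$ bits, so the limitations proved in this section also apply to quantized inputs under $\ell_1$ perturbations, with these $qn$ bits as variables.

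### 3.1 From networks to polynomials

The *load* of coordinate $i$ in a multilinear polynomial $p$ is $\sum_{S\ni i}|p_S|$. Let $\Lambda(p)$ be the largest load.

**Proposition 2.** *For every BATWN and data set there is a multilinear polynomial $p$ with*

$$\deg p\le D,\qquad\operatorname{wt}(p)\le2W,\qquad\Lambda(p)\le2DW/r,$$

*such that $f(v)p(v)>\varepsilon/4$ at every point $v$ that the network certifies at radius $r$.*

*Proof.* If all certified points have the same label, take $p=\pm1$. Otherwise $\ell$ takes both signs on $Q$. After scaling, its range on $Q$ is $[\theta-1,\theta+1]$ with $|\theta|<1$.

By Theorem 1, $p_0=(\ell-\theta)\circ P$ has weight at most $W$, so its loads sum to at most $DW$. Hence at most $r/2$ coordinates have load above $2DW/r$. Let $v'$ denote $v$ with those coordinates set to zero. Put $\eta=\varepsilon/4$ and

$$p(v)=\theta+(1-\eta)p_0(v').$$

This polynomial satisfies the three bounds.

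Let $v$ be certified. Choose $z^*\in Q$ with $\ell(z^*)=\theta-f(v)$, and let $z=(1-\eta)P(v')+\eta z^*\in Q$. Then $\|x(z)-v\|_1\le r+r/2+2\eta n=2r$. So $0<f(v)\ell(z)=f(v)p(v)-\eta$. □

### 3.2 From polynomials to networks

In our constructions we may ignore the layers, because a neuron with $m=k=1$ copies its input exactly in $Q$. We may also use integer coefficients in the score, by duplicating subnetworks.

Given $v\in\{\pm1\}^n$ and $z\in Q$, the *error* of a node $g$ is the distance from $z_g$ to its true value on input $v$. In (8), the errors of the inputs sum to at most $r$.

**Lemma 4.** *(a) If $4r+1$ inputs agree at $v$, the error of their majority neuron is at most the sum of their errors divided by $2r+1$.*

*(b) Any decision tree that queries nodes of a network can be computed by additional neurons in such a way that, for all $v$ and $z$, the error of its output is at most the sum of the errors of the nodes queried on input $v$.*

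*Proof.* Part (a) is (1) with $I=[m]$. For (b), use constants at the leaves. Suppose that the root queries $\xi$, and that $y_0$ and $y_1$ compute its subtrees. Build $y=(\xi\wedge y_1)\vee(\neg\xi\wedge y_0)$ from three neurons. By (1), the AND of $a$ and $b$ lies in $[a+b-1,\min(a,b)]$, and their OR lies in $[\max(a,b),a+b]$. Hence $|y-y_1|\le1-\xi$ and $|y-y_0|\le\xi$, and the claim follows by induction. □

By the triangle inequality, $r$ flips change a polynomial $p$ by at most $2r\Lambda(p)$. For real $r'>0$, we say that $p$ *separates $(V,f)$ termwise at radius $r'$* if $f(v)p(v)>2r'\Lambda(p)$ for all $v\in V$.

**Theorem 2.** *(a) If some BATWN certifies $(V,f)$ at radius $r=\varepsilon n$, then a polynomial of degree at most $60/\varepsilon$ separates $(V,f)$ termwise at radius $\varepsilon^3n/(960W)=\varepsilon^{O(1/\varepsilon)}n$.*

*(b) If some polynomial separates $(V,f)$ termwise at radius $r$, then some BATWN certifies $(V,f)$ at radius $r$.*

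*Consequently, a family of data sets can be certified at radius $\Omega(n)$ if and only if it can be separated termwise at radius $\Omega(n)$ by polynomials of bounded degree.*

*Proof.* Part (a) follows from Proposition 2, since $2\cdot\frac{\varepsilon^3n}{960W}\cdot\frac{2DW}r=\frac\varepsilon4$.

For (b), perturb and scale $p$ so that its coefficients are integers. Compute each nonconstant monomial by a decision tree with output $y_S$, and take $\ell=p_\emptyset+\sum_{S\ne\emptyset}p_S(2y_S-1)$. By Lemma 4(b), every $z$ feasible in (8) satisfies

$$|\ell(z)-p(v)|\le\sum_S|p_S|\sum_{i\in S}|x_i(z)-v_i|\le2r\Lambda(p).\qquad\square$$

The next example shows that the degree in (a) is optimal up to a constant factor, and that the loss of radius must be exponential in $1/\varepsilon$. It leaves a factor $\log(1/\varepsilon)$ in the exponent undetermined.

*Example 1.* Take $d=\lfloor n/(4r+1)\rfloor\ge1$ disjoint blocks of $4r+1$ coordinates. Let $V\cong\{\pm1\}^d$ consist of the vectors that are constant on each block and equal to $1$ elsewhere. Every labeling is computed by a decision tree on the block majorities. By Lemma 4 its error in (8) is at most $r/(2r+1)<1/2$, so every labeling can be certified at radius $r$.

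If $f$ is the parity of the $d$ block values, then $f$ is orthogonal on $V$ to all polynomials of degree below $d$. So degree $d$ is necessary.

Alternatively, let $f$ be one block value times the inner product function, modulo $2$, of $\lfloor(d-1)/2\rfloor$ pairs of other blocks. This $f$ has mean zero, and its Fourier coefficients have modulus at most $2^{1-d/2}$. Every polynomial $p$ then satisfies $\mathbb E_V[fp]\le2^{1-d/2}n\Lambda(p)$. So no polynomial separates $(V,f)$ termwise at radius $2^{-d/2}n$.

### 3.3 Capacity

Let $\operatorname{cap}(n,r)$ be the largest size of a set $V\subseteq\{\pm1\}^n$ such that every labeling of $V$ is certified at radius $r$ by some BATWN.

**Theorem 3.** *If $\varepsilon=r/n\le1/24$, then*

$$2^{\lfloor1/(10\varepsilon)\rfloor}\lfloor\log_2(n/2)\rfloor\le\operatorname{cap}(n,r)\le(1/\varepsilon)^{O(1/\varepsilon)}\log n.$$

*Moreover, if any set $V$ is labeled uniformly at random, then the largest fraction of $V$ certified by a single BATWN has expectation at most*

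$$\frac12+\frac{4W}\varepsilon\sqrt{\frac{2\ln\big(2(n+1)^D\big)}{|V|}}.\tag{9}$$

*Proof.* Let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-1,1]$. By Proposition 2, the certified fraction is at most

$$\frac12+\frac1{2|V|}\sup_p\sum_{v\in V}f(v)\operatorname{clip}\big(4p(v)/\varepsilon\big),$$

where $p$ ranges over polynomials of degree at most $D$ and weight at most $2W$.

We use two standard facts [15, Chapter 26]. By the contraction lemma, deleting the $1$-Lipschitz function $\operatorname{clip}$ does not decrease the expected supremum. The supremum then equals $8W/\varepsilon$ times the largest inner product of $f$ with one of $N\le2(n+1)^D$ signed monomials. By Massart's lemma, this maximum has expectation at most $\sqrt{2|V|\ln N}$. This proves (9). If every labeling can be certified, then (9) is at least $1$, which gives the upper bound on $\operatorname{cap}(n,r)$.

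For the lower bound, let $d=\lfloor1/(10\varepsilon)\rfloor$ and $L=\lfloor\log_2(n/2)\rfloor$. Reserve $d$ blocks of $4r+1$ coordinates, and $2^L$ further coordinates indexed by $b\in\{\pm1\}^L$. For $u\in\{\pm1\}^d$ and $j\in[L]$, let $v^{u,j}$ have block values $u$, value $b_j$ at coordinate $b$, and value $1$ elsewhere.

Given a labeling of these $2^dL$ points, put $f_u=(f(v^{u,j}))_{j\in[L]}$. For each $b$, build a decision tree that reads $u$ from the block majorities and then outputs the product of coordinates $b$ and $bf_u$, where $bf_u$ is the entrywise product. On $v^{u,j}$, every tree outputs $f(v^{u,j})$, and each of the $2^L$ further coordinates is queried twice in total. Since $2^L>n/4\ge4r+2$, Lemma 4 bounds the average error of the trees by $r/(2r+1)<1/2$. The sum of their $\pm1$ outputs is therefore a score that certifies every point. □

Robustness alone allows exponentially more points, and so does certification of a single class.

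*Example 2.* Suppose that the points of $V$ are at pairwise Hamming distance greater than $2r$. For fixed $\varepsilon<1/4$, the Gilbert–Varshamov bound gives such sets of size $2^{\Omega(n)}$. Take any labeling. For each negative point $v$, let neuron $y_v$ test whether the input differs from $v$ in at least $r+1$ places. Let $y$ be the AND of these neurons, and take $\ell=2y-1-\frac r{r+1}$.

This network is robust on all of $V$. In (8) at a negative point $v$, inequality (1a) gives $y\le y_v\le\frac r{r+1}$, so every negative point is certified. A symmetric network certifies every positive point. By (9), for most labelings no network certifies noticeably more than half of the points.

## 4 Intrinsic weakness and consistency

Suppose that, before solving (8), we fix every first-layer neuron that is constant on the Hamming ball around $v$, as in [9]. By the consistency property of the hull [10, Proposition 6], the inequalities (1) then fix every deeper neuron whose value is determined by its fixed inputs. If the resulting LP has positive value, we say that $v$ is certified *after fixing*.

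The network of Example 2 certifies both classes after fixing, so no size-independent bound holds for this procedure. However, that network can be exponentially wide. We now show that such width can be unavoidable, even when a small robust network exists. Our data come from error-correcting codes, which were used to construct hard robust classification tasks in [5].

**Theorem 4.** *There is a constant $\alpha>0$ such that, for infinitely many $n$, some data set $(V,f)$ in $\{\pm1\}^n$ has the following properties.*

*(a) A BATWN with $n^{O(1)}$ neurons is robust on all of $V$ at radius $\lfloor\alpha n\rfloor$.*

*(b) If a BATWN of any size and depth certifies $(V,f)$ at radius $r$, then $r<60/\alpha$.*

*(c) If a BATWN with $w$ first-layer neurons certifies $(V,f)$ at radius $r$ after fixing, then $r=O(\sqrt{n\log(nw)})$. In particular, radius $\Omega(n)$ requires $w=2^{\Omega(n)}$.*

*Proof.* We use the following result of Guruswami, presented in [16]. For some $\alpha_0>0$ and infinitely many $n$, there is a linear code $C\subseteq\mathbb F_2^n$ of dimension at least $\alpha_0n$ that is decodable from $\alpha_0n$ errors in polynomial time, and whose dual $C^\perp$ has minimum distance greater than $\alpha_0n$.

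Choose $0<\alpha<\min(\alpha_0,1/2)$ with binary entropy less than $\alpha_0$. By counting, there is a set $T\subseteq[n]$ whose indicator vector is at distance greater than $\alpha n$ from $C^\perp$. Let $V$ be $C$ written in $\pm1$ notation, and let $f(v)=\prod_{i\in T}v_i$. For $v$ uniform on $V$, a monomial has mean zero unless its support lies in $C^\perp$. Hence any $\lfloor\alpha n\rfloor$ coordinates of $v$ are independent and uniform, and

$$\mathbb E[f(v)p(v)]=0\qquad\text{whenever }\deg p\le\alpha n.\tag{10}$$

Decoding the input and then evaluating $f$ takes a Boolean circuit of polynomial size. Such a circuit can be written as a BATWN, which proves (a). If $r\ge60/\alpha$, then $D\le\alpha n$, and the polynomial of Proposition 2 would contradict (10). This proves (b).

For (c), let $j=\lceil\log_2(24nw)\rceil$. If $2j>\alpha n$, then $r\le n\le\sqrt{2jn/\alpha}$ and we are done. So assume that $2j\le\alpha n$, and suppose for contradiction that $r\ge\max(60/\alpha,\,8\sqrt{jn})$.

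Call $v\in V$ *typical* if $|a\cdot v|\le r/4$ for every first-layer weight vector $a$. By $2j$-wise independence, $\mathbb E(a\cdot v)^{2j}\le(2jn)^j$. The fraction $\delta$ of atypical points therefore satisfies

$$\delta\le w\,(32jn/r^2)^j\le w2^{-j}\le\frac1{24n}<\frac\varepsilon{12}.\tag{11}$$

For each nonconstant first-layer neuron there is an integer $b$ such that, on $\{\pm1\}^n$, its two outputs correspond to $a\cdot x\ge b+1$ and $a\cdot x\le b-1$, and both values $b\pm1$ are attained. Call the neuron *biased* if $|b|>r$. Form a new network by replacing every biased neuron with the constant $-\operatorname{sign}(b)$. Let $Q'$ be its polytope, and let $P'$ be the map given for it by Theorem 1.

We claim that if $v$ is typical, $z\in Q'$, and $\|x(z)-\rho v\|_1\le r/2$, then $z$ is feasible for the original LP at $v$ after fixing. There are three things to check.

1. The budget holds, since $\|x(z)-v\|_1\le3r/2$.
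2. A biased neuron has $|a\cdot x(z)|\le3r/4\le|b|-1$, so its constant output satisfies (1). That constant is also its value at $v$, so it agrees with any fixing.
3. Any other nonconstant first-layer neuron has $|a\cdot v-(b\pm1)|\le5r/4+1\le2r$. It takes both values within $r$ flips of $v$, so it is not fixed.

By (10), $f$ is balanced, so both labels occur among the typical points. By the claim, applied to $z=P'(v)$, the score takes both signs on $Q'$. Scale it to have range $[\theta-1,\theta+1]$ on $Q'$, where $|\theta|<1$. Put $\eta=\varepsilon/4$ and $p=\theta+(1-\eta)(\ell-\theta)\circ P'$. Then $|p|\le2$ on $V$ and $\deg p\le\alpha n$.

For typical $v$, choose $z^*\in Q'$ with $\ell(z^*)=\theta-f(v)$. The claim applies to $(1-\eta)P'(v)+\eta z^*$, because $2\eta n=r/2$. It gives $f(v)p(v)>\eta$. Now (10) yields

$$0=\mathbb E[fp]\ge(1-\delta)\eta-2\delta.$$

Hence $\delta\ge\eta/3=\varepsilon/12$, which contradicts (11). □
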